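# A Short Convergence Proof for the Stochastic Zeroth-Order Multi-Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The SZMG algorithm of Li et al. seeks Pareto stationary points of non-convex objectives using only noisy function values. The difficult part of its convergence theorem is a bound on the last iterate of an inner loop, which the published proof imports. We obtain this bound by choosing one index, the last minimizer of the expected error plus a harmonic penalty. The result is a short, self-contained proof. Given the published second-moment estimate, it yields the published inequalities with smaller constants. That estimate, however, treats dependent terms as independent and uses unstated smoothness of the sample functions. We show that each defect makes the printed inequalities false. For smooth sample functions, we prove the main inequality exactly as printed when the data batch has size one, and up to a constant factor for all permitted batch sizes.

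**Keywords:** multi-objective optimization; zeroth-order optimization; last iterate

**MSC:** 90C29; 90C56

## 1. Introduction

In multi-objective optimization (MOO), a standard search direction is the shortest convex combination of the objective gradients [2,3]. Li et al. [1] introduced SZMG for problems in which these gradients cannot be evaluated. The algorithm estimates them by finite differences and computes the weights by $K$ steps of projected stochastic gradient descent (SGD).

Their main result, [1] (Theorem 1), concerns $T$ outer steps in dimension $d$, with $K=\Theta(T^2)$ and batch size $q$. It states an explicit inequality and the rate $\mathcal O\big(\frac dq\sqrt{\log T/T}\big)$. A companion theorem treats $K=1$. The proof of the main result follows Xiao et al. [4]. It takes its central estimate from Shamir and Zhang [5] and its Gaussian estimates from Nesterov and Spokoiny [6].

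This paper makes three contributions.

- We prove the main theorem without these imports. The argument consists of two standard one-step inequalities and Appendices B.1 and B.2. One lemma evaluates the second moment of the estimator. The companion theorem follows from the same two inequalities.
- We show that the printed inequalities need correction (Proposition 2).
- Assuming smooth sample functions, as the proof in [1] tacitly does, we recover the main rate for the unchanged algorithm and all permitted batch sizes (Theorem 3).

## 2. Related Work

### 2.1. Gradient-Based Stochastic MOO

The closest analysis is that of Xiao et al. [4], and our outer descent argument is theirs. For $K=1$ we use the fixed-comparator argument of Chen et al. [7], which also appears in [1,4]. Chen [8] recently gave a short analysis of a different algorithm, in which the weight subproblem is solved exactly.

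### 2.2. The Last Iterate of SGD

The known proofs of last-iterate bounds propagate an auxiliary quantity along the run. It may be a suffix average [5,9], a moving comparison point with tuned weights [10,11], or a Moreau envelope with a shrinking parameter [12–14].

We keep the idea from [5] of comparing with an earlier iterate, but we need only one such comparison. It is selected by a barrier argument, as in a discrete minimum principle. The order of the resulting bound is known from [5]. We have not seen this proof of it elsewhere.

### 2.3. Gradient-Free Estimation

Our moment calculation is of the kind used in [6,15]. It is known that sharing directions across a data batch does not average out the directional noise [16,17]. Absorbing that noise into the descent term, as we do in Theorem 3, is a device used for a single objective in [15].

## 3. Preliminaries

### 3.1. Problem Setup

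Let $H=(h_1,\dots,h_M)$ with $h_i:\mathbb R^d\to\mathbb R$. Only sample values $h_i(z,w)$ can be queried. Write $\nabla H(z)$ for the matrix with columns $\nabla h_i(z)$. Let $\Delta$ be the probability simplex in $\mathbb R^M$, whose squared diameter is at most $2$. For iterates $z_t$, the quantity to be bounded is

$$R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\min_{\lambda\in\Delta}\|\nabla H(z_t)\lambda\|^2 .$$

### 3.2. The Multi-Gradient Direction

For a $d\times M$ matrix $G$, put $f(\lambda)=\|G\lambda\|^2$ and $f^*=\min_\Delta f$. Let $g^*$ be the point of $G\Delta$ nearest to the origin. For all $\lambda\in\Delta$,

$$\langle g^*,G\lambda\rangle\ge f^*,\qquad \|G\lambda-g^*\|^2\le f(\lambda)-f^*. \tag{1}$$

The first inequality is the optimality condition for $g^*$. The second follows from it by expanding the square.

### 3.3. Zeroth-Order Estimation

For $\nu>0$ and $u\sim N(0,I_d)$, let $h_i^\nu(z)=\mathbb E\,h_i(z+\nu u)$ and $H_\nu=(h_1^\nu,\dots,h_M^\nu)$. Draw independent Gaussian directions $u_1,\dots,u_{q_1}$ and data $w_1,\dots,w_{q_2}$, and put $q=q_1q_2$. Let $S$ be the matrix with columns

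$$s_i=\frac1{q}\sum_{m=1}^{q_1}\sum_{n=1}^{q_2}\frac{h_i(z+\nu u_m,w_n)-h_i(z,w_n)}{\nu}\,u_m. \tag{2}$$

## 4. The SZMG Algorithm

The algorithm of [1] starts from $z_0\in\mathbb R^d$ and $\lambda_{0,0}\in\Delta$. Outer step $t$ is

$$
\begin{aligned}
\lambda_{t,k+1}&=\Pi_\Delta\big(\lambda_{t,k}-\beta_k\,S'^{\top}S''\lambda_{t,k}\big),\qquad k=0,\dots,K-1,\\
z_{t+1}&=z_t-\eta\,S\lambda_{t,K},\qquad \lambda_{t+1,0}=\lambda_{t,K}.
\end{aligned}
$$

Here $\Pi_\Delta$ is Euclidean projection. Each occurrence of $S,S',S''$ is a fresh independent copy of (2) at $z_t$.

In the *double-loop* version, $\beta_k=c/\sqrt k$ for $k\ge1$, and $\beta_0>0$ is arbitrary. In the *single-loop* version, $K=1$ and $\beta_0=\beta$.

## 5. Convergence Analysis

We state the assumptions, then the inner-loop estimate, and then the convergence bounds. Appendix B contains the proofs. Assumptions 1–3 are those of [1].

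**Assumption 1.** $\mathbb E_w\,h_i(z,w)=h_i(z)$ for all $i$ and $z$.

**Assumption 2.** $\|\nabla h_i(z,w)\|\le l$ for all $i,z,w$. Each $h_i$ is $L$-smooth, meaning that $\nabla h_i$ is $L$-Lipschitz.

**Assumption 3.** For some $\bar\lambda\in\Delta$, the function $\Phi=\sum_i\bar\lambda_ih_i^\nu$ satisfies $\Phi(z_0)-\inf\Phi\le C_H$.

Equation (A7) of [1] applies an estimate for smooth functions to $h_i(\cdot,w)$. It therefore also relies on the following condition, which we use only where stated.

**Assumption 4.** Each sample function $h_i(\cdot,w)$ is $L$-smooth.

Call $b$ a *moment bound* if $\mathbb E\|s_i\|^2\le b$ for all $i$ and $z$. Under Assumption 2, one such bound is $l^2\,\mathbb E\|u\|^4=l^2d(d+2)$.

To describe one outer step $t$, we condition on all earlier steps and write

$$z=z_t,\quad\lambda_k=\lambda_{t,k},\quad G=\nabla H_\nu(z),\quad \sigma(\lambda)=\mathbb E\|S\lambda\|^2,\quad \gamma(\lambda)=\mathbb E\|S'^\top S''\lambda\|^2,$$

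with $f$ and $f^*$ as in Section 3.2.

**Proposition 1.** *Under Assumptions 1 and 2, consider the double-loop version. If $\mathbb E\gamma(\lambda_k)\le\Gamma$ for $K/2<k\le K$, then*

$$\mathbb Ef(\lambda_K)-f^*\le\frac{4/c+2c\,\Gamma(2+\log K)}{\sqrt K}.$$

**Theorem 1.** *Under Assumptions 1–3, let $b$ be a moment bound. For all $\eta,\nu,c>0$ and $K,T\ge1$, the double-loop version satisfies*

$$R_T\le\frac65\left[\frac{C_H}{\eta T}+\frac{L\eta b}2+l\sqrt{\frac{4/c+2cMb^2(2+\log K)}{\sqrt K}}\right]+6L^2\nu^2d .$$

**Theorem 2.** *Under the same hypotheses, for every $\beta>0$ the single-loop version satisfies*

$$R_T\le\frac65\left[\frac{C_H}{\eta T}+\frac{L\eta b}2+\frac1{\beta T}+\beta Mb\Big(\frac b2+l^2\Big)\right]+6L^2\nu^2d .$$

For comparison with [1], define

$$b(n)=\frac{2d+9+n}{n}\,l^2+\frac{L^2\nu^2(d+6)^3}{2n}.$$

Equation (A9) of [1] implies that $b(q)$ is a moment bound. With $B=Mb(q)$ and $\sqrt d\le q<d$, Theorems 1 and 2 of [1] assert, respectively,

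$$R_T\le\frac{2C_H}{\eta T}+L\eta B+\frac{M\nu^2L^2(d+3)^3}2+4l\sqrt{\frac{1+\log T}{cT}}+2lB\sqrt{\frac{2c(1+\log T)}T}, \tag{I}$$

$$R_T\le\frac{2C_H}{\eta T}+L\eta B+\frac{M\nu^2L^2(d+3)^3}2+\frac2{\beta T}+\beta B^2. \tag{II}$$

The constants in (I) come from substituting $K=T^2$.

**Corollary 1.** *Under Assumptions 1–3, suppose that $n<d$ and that $b(n)$ is a moment bound. Then, with $B=Mb(n)$, the double-loop version satisfies (I) for $K\ge T^2$, and the single-loop version satisfies (II).*

*Under Assumption 4, $b(q_1)$ is a moment bound. Thus (I) and (II) hold exactly as printed when $q_2=1$. They also hold as printed for every $q_2$ if each summand of (2) draws its own independent pair $(u,w)$.*

Neither qualification can simply be dropped.

**Proposition 2.** *With $B=Mb(q)$, both (I) and (II) can fail (i) under Assumptions 1–4 when $q_2>1$, and (ii) under Assumptions 1–3 when $q_2=1$.*

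The rates nevertheless survive the sharing of directions in (2). Below, implied constants depend only on $M,l,L,C_H,c$ and the constants in the parameter choices.

**Theorem 3.** *Under Assumptions 1–4, let $\sqrt d\le q<d$, $T\ge2$, $\eta=\Theta(T^{-1/2})$ and $\nu=\mathcal O((Td)^{-1/2})$.*

*(a) The double-loop version with $K=\Theta(T^2)$ satisfies*

$$R_T=\mathcal O\left(\frac d{q\sqrt T}+\sqrt{\frac{d\log T}{qT}}+\frac{d^2}T\right).$$

*(b) There is a constant $A$ such that the single-loop version with $\beta=\Theta((Td)^{-1/2})$ satisfies $R_T=\mathcal O(\sqrt{d/T})$ for $T\ge Ad^2$.*

For the choice $\nu=\Theta((Td)^{-1/2})$ made in [1], the right side of (I) has order $\frac dq\sqrt{\log T/T}+d^2/T$. Part (a) therefore proves (I), up to a constant factor, for all permitted $q_1$ and $q_2$. The rate quoted in [1] omits the term $d^2/T$, which is negligible once $T\ge d^2q^2$.

## 6. Discussion

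The simplification lies in Proposition 1. Its proof uses the textbook SGD inequality twice. The first use shows that some late iterate is good, and the second shows that the last iterate is almost as good. There is no recursion over averages, no system of weights, and no envelope with a descent inequality of its own. We claim no new idea for Theorem 2. Its proof does account for the outer step using the updated weights, whereas the proof in [1] uses the weights from before the update.

Two limits should be noted. Without Assumption 4, Theorems 1 and 2 give the stated dependence on $T$, but a worse dependence on $d$. Proposition 2 rules out the printed inequalities in that setting, and we do not decide whether they hold up to a constant factor.

Also, [1] abbreviates (II) as $\mathcal O(d^{3/2}q^{-2}T^{-1/2})$. Because of the term $2/(\beta T)$, this follows from (II) only when $q=\Theta(\sqrt d)$, and we claim it only in that case.

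## 7. Conclusions

The convergence of SZMG follows from two one-step inequalities and the choice of one index. The estimator enters only through its mean and second moments. The same argument therefore also repairs the analysis of shared directions.

## Appendix A. Auxiliary Estimates

We use the conditional notation of Section 5.

**Smoothing.** Gaussian integration by parts gives $\mathbb Es_i=\mathbb E\nabla h_i(z+\nu u)=\nabla h_i^\nu(z)$, so $\mathbb ES=G$. The same formula shows that $\nabla h_i^\nu$ is bounded by $l$, is $L$-Lipschitz, and lies within $L\nu\sqrt d$ of $\nabla h_i$. Since $(x+y)^2\le\frac65x^2+6y^2$,

$$\|\nabla H(z)\lambda\|^2\le\tfrac65f(\lambda)+6L^2\nu^2d\qquad(\lambda\in\Delta). \tag{A1}$$

If $b$ is a moment bound, convexity gives $\sigma\le b$ on $\Delta$. Independence then gives $\gamma\le\mathbb E\|S'\|_F^2\,\sigma\le Mb^2$.

**The inner step.** Let $y\in\Delta$ be determined before the samples of inner step $k$ are drawn. Projection is non-expansive and $\mathbb E\,S'^\top S''=G^\top G$. Expanding the square therefore gives

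$$2\beta_k\,\mathbb E\langle G\lambda_k,G(\lambda_k-y)\rangle\le\mathbb E\|\lambda_k-y\|^2-\mathbb E\|\lambda_{k+1}-y\|^2+\beta_k^2\,\mathbb E\gamma(\lambda_k). \tag{A2}$$

**The outer step.** The function $\Phi$ is $L$-smooth, with $\nabla\Phi(z)=G\bar\lambda$. Hence

$$\mathbb E\langle G\bar\lambda,G\lambda_K\rangle\le D_t+\frac{L\eta}2\,\mathbb E\sigma(\lambda_K),\qquad D_t:=\frac{\Phi(z_t)-\mathbb E\Phi(z_{t+1})}\eta . \tag{A3}$$

By telescoping and Assumption 3, the total expectation of $\sum_{t<T}D_t$ is at most $C_H/\eta$.

The following lemma is needed only for Corollary 1 and Theorem 3.

**Lemma A1.** *Under Assumptions 1, 2 and 4, every $\lambda\in\Delta$ satisfies*

$$
\begin{aligned}
\sigma(\lambda)&\le l^2+\frac{2(d+2)}{q_1}\min\Big\{l^2,\ \|\nabla H(z)\lambda\|^2+\frac{l^2}{q_2}\Big\}+\frac{L^2\nu^2(d+4)^3}{2q_1},\\
\gamma(\lambda)&\le M\Big(6l^2+\tfrac12L^2\nu^2(d+4)^2\Big)\sigma(\lambda).
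\end{aligned}
$$

**Proof.** Condition on the data. Let $F$ be the $\lambda$-weighted combination of the sample functions, averaged over $w_1,\dots,w_{q_2}$, and put $p=\nabla F(z)$. Then $S\lambda$ is the mean of $q_1$ independent copies of

$$X=(\langle p,u\rangle+r)\,u,\qquad|r|\le\tfrac12L\nu\|u\|^2,$$

and $\|\mathbb EX\|=\|\mathbb E\nabla F(z+\nu u)\|\le l$.

For a unit vector $v$, the Gaussian moments are $\mathbb E\langle p,u\rangle^2\langle v,u\rangle^2=\|p\|^2+2\langle p,v\rangle^2$ and $\mathbb E\|u\|^4\langle v,u\rangle^2=(d+2)(d+4)$. Thus

$$\mathbb E\langle X,v\rangle^2\le2\|p\|^2+4\langle p,v\rangle^2+\tfrac12L^2\nu^2(d+4)^2. \tag{A4}$$

Sum (A4) over an orthonormal basis and use $\mathbb E\|S\lambda\|^2\le l^2+\mathbb E\|X\|^2/q_1$. The vector $p$ is a mean of $q_2$ independent vectors with norm at most $l$ and expectation $\nabla H(z)\lambda$. Averaging over the data therefore gives the first claim.

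When $\lambda$ is a vertex of $\Delta$, (A4) and convexity give $\mathbb E\langle s_i',v\rangle^2\le6l^2+\frac12L^2\nu^2(d+4)^2$. Condition on $S''$, take $v$ in the direction of $S''\lambda$, and sum over $i$ to obtain the second claim. ∎

## Appendix B. Proofs of the Results in Section 5

### B.1. Proof of Proposition 1

Put $e_k=\mathbb Ef(\lambda_k)-f^*\ge0$, $\beta=c/\sqrt K$ and $W=\{k:K/2<k\le K\}$. For $k\in W$ we have $\beta\le\beta_k\le\sqrt2\,\beta$. For the analysis only, run one extra inner step.

Since $2\langle G\lambda,G(\lambda-y)\rangle\ge f(\lambda)-f(y)$, summing (A2) gives, for $j\in W$ and $y$ determined before step $j$,

$$\sum_{k=j}^K\beta_k\,\mathbb E[f(\lambda_k)-f(y)]\le\mathbb E\|\lambda_j-y\|^2+2\beta^2\Gamma(K-j+1). \tag{A5}$$

Take $j=\min W$ and let $y$ minimize $f$. Since $|W|\ge K/2$, we get $\min_We_k\le4/(\beta K)+2\beta\Gamma$.

Now define the penalty

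$$\theta_K=0,\qquad\theta_k=2\beta\Gamma\Big(1+\sum_{r=1}^{K-k}\frac1r\Big)\quad(k<K),$$

and let $j$ be the **last minimizer of $e_k+\theta_k$ on $W$**. The $e_k$ are numbers, so $j$ does not depend on the inner samples.

If $j<K$, then $e_k-e_j>\theta_j-\theta_k\ge0$ for $j<k\le K$. Consequently,

$$\sum_{k=j}^K\beta_k(e_k-e_j)>\beta\sum_{k=j}^K(\theta_j-\theta_k)=2\beta^2\Gamma(K-j+1).$$

The equality holds because each term $1/r$ with $r\le K-j$ occurs $r$ times, and the leading $1$ occurs once. This contradicts (A5) with $y=\lambda_j$.

Hence $j=K$, and so $e_K\le\min_We_k+\max_W\theta_k$. Finally, $\sum_{r\le n}1/r\le\log(2n+1)$ and $2(K-k)+1\le K$ on $W$. Thus $\max_W\theta_k\le2\beta\Gamma(1+\log K)$, which gives the claim. ∎

### B.2. Proof of Theorem 1

By (1) and $\|G\bar\lambda\|\le l$,

$$f^*\le\langle G\bar\lambda,g^*\rangle\le\langle G\bar\lambda,G\lambda_K\rangle+l\sqrt{f(\lambda_K)-f^*}.$$

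Taking expectations and using (A3) and Jensen's inequality, we obtain

$$f^*\le D_t+\frac{L\eta}2\,\mathbb E\sigma(\lambda_K)+l\sqrt{\mathbb Ef(\lambda_K)-f^*}. \tag{A6}$$

Insert $\sigma\le b$ and Proposition 1 with $\Gamma=Mb^2$. Then take total expectations, average over $t$, and apply (A1) at a minimizer of $f$. ∎

### B.3. Proof of Theorem 2

Put $D_t'=(\|\lambda_0-\bar\lambda\|^2-\mathbb E\|\lambda_1-\bar\lambda\|^2)/(2\beta)$. Because of the warm start, the total expectation of $\sum_{t<T}D_t'$ is at most $1/\beta$. Inequality (A2) with $y=\bar\lambda$ reads

$$f(\lambda_0)\le\langle G\bar\lambda,G\lambda_0\rangle+D_t'+\tfrac12\beta\gamma(\lambda_0).$$

We have $\|G^\top G\bar\lambda\|\le\sqrt M\,l^2$ and $\mathbb E\|\lambda_1-\lambda_0\|\le\beta\sqrt{\gamma(\lambda_0)}$. Replacing $\lambda_0$ by $\lambda_1$ in the inner product and applying (A3) therefore gives

$$f(\lambda_0)\le D_t+D_t'+\frac{L\eta}2\,\mathbb E\sigma(\lambda_1)+\beta\Big(\tfrac12\gamma(\lambda_0)+l^2\sqrt{M\gamma(\lambda_0)}\Big). \tag{A7}$$

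Insert $\sigma\le b$ and $\gamma\le Mb^2$, average over $t$, and apply (A1). ∎

### B.4. Proof of Corollary 1

The function $(2+\log K)/\sqrt K$ is non-increasing for $K\ge1$. So for $K\ge T^2$, the square root in Theorem 1 is at most

$$\frac2{\sqrt{cT}}+2B\sqrt{\frac{c(1+\log T)}T}.$$

Since $12/5<2\sqrt2$ and $12d\le(d+3)^3$, inequality (I) follows term by term. For (II), the condition $n<d$ gives $b=b(n)\ge3l^2$, whence $\frac65(b/2+l^2)\le b$.

Lemma A1 at the vertices of $\Delta$ shows that $b(q_1)$ is a moment bound. If all $q$ summands are independent, its proof gives $\mathbb E\|s_i\|^2\le l^2+\mathbb E\|X\|^2/q\le b(q)$. ∎

### B.5. Proof of Proposition 2

Let $M=1$ and $h(z)=\sqrt{1+\|z\|^2}$, and let $z_0$ be a unit vector. For even $d\ge4$, take

$$q=d/2,\quad \nu=d^{-2},\quad\eta=\beta=T^{-1/2},\quad l=2,\quad L=C_H=c=1.$$

The two examples are:

- **(i)** $h(z,w)=h(z)$, with $q_1=1$ and $q_2=d/2$;
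- **(ii)** $h(z,w)=h(z)+w\sqrt{\nu^2+\|z-z_0\|^2}$, where $w$ is a uniform sign, with $q_1=d/2$ and $q_2=1$.

Both satisfy Assumptions 1–3, and (i) satisfies Assumption 4. As $d\to\infty$, we have $B\to20$ and $\nu^2d^3\to0$. The right sides of (I) and (II) thus tend to limits that are $\mathcal O(\sqrt{\log T/T})$. Fix $T\ge2$ so that both limits are below $1/2$.

We first show that $\|z_1\|\to\infty$ in probability. In (i), the estimator at $z_0$ is $(\langle z_0,u\rangle/\sqrt2+r)u$ with $|r|\le\nu\|u\|^2/2$. Since $r\to0$ and $\|u\|\to\infty$ in probability, the claim follows.

In (ii), the $m$-th difference quotient is $w\sqrt d+r_m$, where

$$|r_m|\le|\langle z_0,u_m\rangle|+\tfrac12\nu\|u_m\|^2+\big|\|u_m\|-\sqrt d\big|+1.$$

Hence $\mathbb Er_m^4=\mathcal O(1)$. Given $w$, the vectors $r_mu_m$ are independent. By the Cauchy–Schwarz inequality, their means have norm $\mathcal O(1)$ and their second moments are $\mathcal O(d)$. Their average therefore has second moment $\mathcal O(1)$. The rest of the estimator has law $N(0,2I_d)$, which proves the claim.

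Each later step lies in the span of at most $d/2$ fresh Gaussian directions. By rotation invariance and the law of large numbers, the distance from $z_t$ to this span is at least $\|z_t\|/2$ with probability tending to one. On that event, $\|z_{t+1}\|\ge\|z_t\|/2$.

It follows that $\|z_t\|\to\infty$ and $\|\nabla h(z_t)\|\to1$ in probability for $1\le t<T$. So $\liminf_dR_T\ge1-1/T\ge1/2$, and both inequalities fail for large $d$.

The $\Theta$-conditions of [1] do not exclude these examples. Their implied constants do not enter (I) or (II), and can be matched to one such pair $(T,d)$. For (I), one can even arrange $\nu=(Td)^{-1/2}$ exactly. Replace $h(z,w)$ by $a^2h(z/a,w)$ and $(z_0,\nu,l,C_H,c)$ by $(az_0,a\nu,al,a^2C_H,c/a^2)$, for a suitable $a>0$. This multiplies both sides by $a^2$. ∎

### B.6. Proof of Theorem 3

Since $R_T\le l^2$, we may assume $T\ge Ad^2$ in part (a) as well. The constant $A\ge1$ is chosen below, and until then implied constants do not depend on it. Now $\nu^2d^3=\mathcal O(1)$, so Lemma A1 and (A1) give

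$$\sigma(\lambda)+\gamma(\lambda)=\mathcal O\big(d/q+d\,f(\lambda)\big)=\mathcal O(d). \tag{A8}$$

**(a)** Put $\rho=(\log T)/T$. For $K/2<k\le K$, apply Proposition 1 with horizon $k$ and $\Gamma=\mathcal O(d)$. This gives $\mathbb Ef(\lambda_k)\le f^*+\mathcal O(d\rho)$. For these $k$, (A8) then yields

$$\mathbb E\sigma(\lambda_k)+\mathbb E\gamma(\lambda_k)=\mathcal O(V),\qquad V:=d/q+df^*+d^2\rho\ge1.$$

A second application of Proposition 1 gives $\mathbb Ef(\lambda_K)-f^*=\mathcal O(\rho V)$. By (A6),

$$f^*\le D_t+\mathcal O\Big(\frac V{\sqrt T}+\sqrt{\rho V}\Big)\le D_t+\mathcal O\Big(\frac d{q\sqrt T}+\sqrt{\frac{d\rho}q}+\sqrt A\,d\rho+\frac{f^*}{\sqrt A}\Big).$$

Here we used $d/\sqrt T\le1/\sqrt A$ and $\sqrt{d\rho f^*}\le f^*/\sqrt A+\sqrt A\,d\rho$.

Choose $A$ so that the last term contributes at most $f^*/2$, and move it to the left. Average over $t$ and apply (A1). The claim follows because $d\rho\le(d^2+\log^2T)/T=\mathcal O(d^2/T+T^{-1/2})$.

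**(b)** By (A8), the last term of (A7) is $\mathcal O(\beta d)=\mathcal O(\sqrt{d/T})$. Moreover,

$$\mathbb Ef(\lambda_1)\le2f(\lambda_0)+2Ml^2\beta^2\gamma(\lambda_0)\le2f(\lambda_0)+\mathcal O(1/T).$$

Using (A8) again, together with $q\ge\sqrt d$, we get $\eta\,\mathbb E\sigma(\lambda_1)=\mathcal O\big(\sqrt{d/T}+f(\lambda_0)/\sqrt A\big)$. For large $A$, (A7) becomes

$$f(\lambda_0)\le2D_t+2D_t'+\mathcal O(\sqrt{d/T}).$$

Average over $t$, note that $1/(\beta T)=\mathcal O(\sqrt{d/T})$, and apply (A1). ∎

## References

1. Li, Z.; Wu, Q.; Zhang, M.; Wang, L.; Ge, Y.; Wang, G. Stochastic Zeroth-Order Multi-Gradient Algorithm for Multi-Objective Optimization. *Mathematics* **2025**, *13*, 627.
2. Fliege, J.; Svaiter, B.F. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* **2000**, *51*, 479–494.
3. Désidéri, J.A. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.* **2012**, *350*, 313–318.
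4. Xiao, P.; Ban, H.; Ji, K. Direction-oriented Multi-objective Learning: Simple and Provable Stochastic Algorithms. NeurIPS, 2023; arXiv:2305.18409.
5. Shamir, O.; Zhang, T. Stochastic Gradient Descent for Non-smooth Optimization: Convergence Results and Optimal Averaging Schemes. ICML, 2013; arXiv:1212.1824.
6. Nesterov, Y.; Spokoiny, V. Random Gradient-Free Minimization of Convex Functions. *Found. Comput. Math.* **2017**, *17*, 527–566.
7. Chen, L.; Fernando, H.; Ying, Y.; Chen, T. Three-Way Trade-Off in Multi-Objective Learning: Optimization, Generalization and Conflict-Avoidance. *J. Mach. Learn. Res.* **2024**, *25*, 193:1–193:53.
8. Chen, L. Improved Convergence Rates for Stochastic Multi-Gradient Descent which Close the Gap: A Proof by AI. arXiv:2607.18174, 2026.
9. Orabona, F. Last Iterate of SGD Converges (Even in Unbounded Domains). Blog post, parameterfree.com, 7 August 2020.
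10. Zamani, M.; Glineur, F. Exact Convergence Rate of the Last Iterate in Subgradient Methods. arXiv:2307.11134, 2023.
11. Liu, Z.; Zhou, Z. Revisiting the Last-Iterate Convergence of Stochastic Gradient Methods. ICLR, 2024; arXiv:2312.08531.
12. Grimmer, B.; Shen, Q. Exact Theory and Optimal Stepsizes for Stochastic Gradient Descent in Smooth Convex Minimization. arXiv:2610.42048, 2026.
13. Condat, L.; Richtárik, P. Exact Last-Iterate Bounds and Optimal Stepsizes for Proximal Stochastic Gradient Descent. arXiv:2611.32428, 2026.
14. Ou, W.; Paudice, A.; Wang, X. Nearly Tight Almost Sure Convergence Rates for the Last Iterate of SGD. arXiv:2611.24151, 2026.
15. Ghadimi, S.; Lan, G. Stochastic First- and Zeroth-Order Methods for Nonconvex Stochastic Programming. *SIAM J. Optim.* **2013**, *23*, 2341–2368.
16. Tan, L.; Zhao, Y.; Yang, Y.; Zhang, R.; Yu, X.; Zhang, Z. GRZO: Group-Relative Zeroth-Order Optimization for Large Language Model Fine-Tuning. arXiv:2606.02857, 2026.
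17. Guillaume, K.; Chhor, J. Critical Batch Size and the Single-Sample Rule for Zeroth-Order SGD under Interpolation. arXiv:2612.24408, 2026.
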